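# Nearest Neighbor Rules See Only a Few Features: A Converse for Margin Based Feature Selection under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A small set of features with a large margin is known to be sufficient for a nearest neighbor classifier to generalize. In this paper we prove a converse. Consider two-class $k$-nearest neighbor classification with $m$ stored examples and any feature weights that do not depend on these examples. For every log-concave input distribution and every target, the rule cannot beat by more than $\delta$ the Bayes classifier that sees only the $\mathrm{poly}(\kappa,k,\log m,1/\delta)$ heaviest features. Here $\kappa$ is the largest eigenvalue of the correlation matrix. The same holds without $\kappa$ for any Mahalanobis distance and its leading principal components. The total number of features does not enter. For well-conditioned log-concave inputs and for uniform binary inputs we show that $O(k\log(em/k)/\delta^2)$ features suffice for the expected error. A Gaussian example shows that this order cannot be improved. The main step of the general proof shows that a margin of the required size is always present.

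## 1. Introduction

Nearest neighbor classifiers are sensitive to the features on which distances are measured. A common remedy is to learn a weight for each feature and keep those whose weight is large. *Relief* (Kira & Rendell, 1992) works in this way, and so does *Simba* (Gilad-Bachrach et al., 2004), which chooses the weights by maximizing a margin. Gilad-Bachrach et al. supported their method with a generalization bound: few features and a large margin guarantee a small error.

This leaves open whether few features are *necessary*. A weighted distance involves all the features, and it might pool a great many weak ones, as a linear classifier does. In that case thresholding the weights could destroy the information that the classifier uses, and good weighting could succeed where no small feature set exists.

Earlier accounts of the curse of dimensionality do not settle this question. Minimax lower bounds (Stone, 1982) concern the hardest target in a class. Langley and Iba (1993) and Bengio et al. (2005) treat particular targets, such as conjunctions and parities. Hall et al. (2005) fix the sample size and let the dimension grow. Concentration of distances (Beyer et al., 1999) makes *approximate* neighbors uninformative (Pestov, 2013), but exact neighbors can remain informative, as section 4.1 shows. Chaudhuri and Dasgupta (2014) bound the error for a given distribution through averages of the labels over balls, which leaves the question of what such averages can express. Closest in spirit are the junta theorem of Friedgut (1998) and the results showing that rotation invariant kernel regression learns only low degree polynomials in high dimension (Ghorbani et al., 2021; Donhauser et al., 2021). We know of no corresponding statement for nearest neighbor rules.

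In this paper we prove such a statement for all targets and all weight vectors fixed independently of the stored sample. Under any log-concave distribution with bounded $\kappa$, whatever accuracy the weighted $k$-nearest neighbor ($k$-NN) rule attains is available, up to a small loss, from its $\mathrm{poly}(k,\log m)$ heaviest features. Under a Gaussian distribution the right number is of order $k\log(em/k)$, roughly the number of bits needed to name $k$ of the $m$ examples. Thus for fixed $k$ the sample size must be exponential in the number of features that the target needs, for each individual target and even with the best weights.

Section 2 defines the rule and its margin. Section 3 states the main theorems. Section 4 gives examples on their sharpness and their assumptions, and section 5 concludes. The proofs of the theorems are in appendix A.

## 2. Margins

### 2.1. The Weighted Rule and its Margin

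Let $\mathcal D$ be the distribution of $(X,Y)\in\mathbb R^N\times\{\pm1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=E[Y\mid X=x]$. Nothing is assumed about $\eta$. We call $\mu$ *log-concave* if it has a density whose logarithm is concave. Examples are Gaussians, products of exponential or logistic laws, and the uniform distribution on any convex body.

A weight vector $w\ne0$ defines $\|z\|_w^2=\sum_i w_i^2z_i^2$. We order the features so that $|w_1|\ge|w_2|\ge\dots$ and write
$$v_i=w_i^2,\qquad V=\mathrm{diag}(v),\qquad d_x(z)=\|x-z\|_w^2 .$$
Let $S=\{(X_l,Y_l)\}_{l=1}^m\sim\mathcal D^m$ and let $k<m$ be odd. The rule $h_S(x)$ is the majority label of the $k$ sample points nearest to $x$. Ties in distance are broken by independent uniform keys attached to the sample points.

Throughout, **$w$ does not depend on $S$**. It may be learned from a separate sample of any size, or chosen with full knowledge of $\mathcal D$.

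**Definition 1** *Let $d^{\pm}(x)$ be the $\frac{k+1}2$-th smallest value of $d_x$ among the sample points labeled $\pm1$, or $\infty$ if there are too few such points. The* margin *at $x$ is $\theta_S(x)=d^-(x)-d^+(x)$. The* gap *at $x$ is the difference between the $(k+1)$-th and the $k$-th smallest values of $d_x$ on the sample.*

For $k=1$ this is the hypothesis-margin of Crammer et al. (2002) and Gilad-Bachrach et al. (2004), written with squared distances and signed by the prediction.

Scan the sample in order of distance from $x$. The winning label collects $(k+1)/2$ votes by position $k$, and the other label cannot do so before position $k+1$. Hence, in the absence of ties,
$$h_S(x)=\mathrm{sign}\,\theta_S(x),\qquad |\theta_S(x)|\ge \mathrm{gap}_S(x).\tag{1}$$

### 2.2. The Value of a Feature Set

**Definition 2** *Let $er(h)=\Pr[h(X)\ne Y]$. For a feature set $F$, let $er^*(F)$ be the least error of a classifier that depends only on $X_F$. Let $F_s$ be the set of the $\min(s,N)$ heaviest features.*

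Put $\eta_F=E[Y\mid X_F]$. Then $er(h)=\frac12(1-E\eta h)$ and $er^*(F)=\frac12(1-E|\eta_F|)$. Therefore every classifier $h$ satisfies
$$er^*(F)-er(h)\le\tfrac12E[(\eta-\eta_F)h].\tag{2}$$
Note that $er^*(\emptyset)$ is the error of the best constant prediction.

## 3. Theoretical Analysis

The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

### 3.1. General Log-Concave Distributions

Rescaling a feature can be absorbed into its weight, so in this subsection we give all features variance one. Our main result is the following.

**Theorem 1** *Let $\mu$ be log-concave with features of variance one, and let $\kappa$ be the largest eigenvalue of its covariance matrix. Let $\delta\in(0,1)$ and*
$$s\ \ge\ \left(C\kappa k\ln m/\delta\right)^C .$$
*Then for every $\eta$ and every $w$ that does not depend on $S$,*
$$E_S\big(er^*(F_s)-er(h_S)\big)_+\le\delta .$$
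*If all the weights are equal and $N\ge s$, the same holds with $\emptyset$ in place of $F_s$.*

By Markov's inequality, $er(h_S)\ge er^*(F_s)-\sqrt\delta$ with probability at least $1-\sqrt\delta$.

The number $s$ does not depend on $N$, and the set $F_s$ is read off from the weights alone. The discarded features may account for almost all of the distance, and still they add at most $\delta$ to the accuracy. In this sense thresholding the weights is safe.

The last part of the theorem concerns the rule without any selection. On many uncorrelated log-concave features, unweighted $k$-NN cannot improve appreciably on a constant prediction for any target.

The dependence on $\kappa$ disappears if we extract linear features.

**Corollary 1** *Let $\mu$ be log-concave, and let $h_S$ use the distance $|M(x-z)|$ for a matrix $M\neq0$ that does not depend on $S$. The first bound of theorem 1 holds when $F_s$ consists of the $s\ge(Ck\ln m/\delta)^C$ leading principal components of $MX$.*

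**Proof:** Take as features the principal components of nonzero variance, standardized. They are jointly log-concave with $\kappa=1$, and their weights are their original standard deviations. □

### 3.2. The Sharp Number of Features

The exponent in our proof of theorem 1 is large, and we have not optimized it. For two families of distributions a different argument gives a much smaller number of features.

**Theorem 2** *Assume one of the following.*

*(a) $\mu$ has density $e^{-\Psi}$, where $\Psi\in C^2(\mathbb R^N)$ and $I\preceq\nabla^2\Psi\preceq\beta I$.*

*(b) $\mu$ is uniform on $\{\pm1\}^N$. In this case put $\beta=1$.*

*Then for every $\eta$, every $w$ that does not depend on $S$, and every $s\ge1$,*
$$E_S\,er(h_S)\ \ge\ er^*(F_s)-C\beta\sqrt{er^*(F_s)\,\frac{k\ln(em/k)}{s}}\ .\tag{3}$$
*If all the weights are equal, (3) also holds with $s=N$ and with $\emptyset$ in place of $F_s$.*

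As in corollary 1, case (a) covers every Gaussian distribution and every Mahalanobis distance, with $\beta=1$ and principal components as features.

Inequality (3) implies
$$er^*(F_s)\le 2E_S\,er(h_S)+C\beta^2k\ln(em/k)/s.\tag{4}$$
Suppose that no $s$ features allow an error below $3\varepsilon$. Then any weighted $k$-NN rule with expected error at most $\varepsilon$ needs
$$m\ge\frac ke\exp\Big(\frac{c\,\varepsilon s}{\beta^2k}\Big).$$

On binary features this ties the sample complexity of optimally weighted 1-NN to a pure feature selection quantity.

**Corollary 2** *Let $\mu$ be uniform on $\{\pm1\}^N$ and $0<\varepsilon<1/2$. Let $s^*(\varepsilon)$ be the least size of a nonempty $F$ with $er^*(F)\le\varepsilon$. Let $m^*(\varepsilon)$ be the least $m\ge2$ for which 1-NN has expected error at most $\varepsilon$ with some fixed $w$. Then*
$$c\,\varepsilon\, s^*(3\varepsilon)\ \le\ \ln m^*(\varepsilon)\ \le\ s^*(\varepsilon/3)+\ln\ln(3/\varepsilon)+1 .$$

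**Proof:** The left inequality follows from (4). For the right one, let $w$ be the indicator of a set $F$ with $er^*(F)\le\varepsilon/3$, and take $m=\lceil2^{|F|}\ln(3/\varepsilon)\rceil$. Except with probability $\varepsilon/3$, some sample point agrees with the test point on $F$. Given this, the error is $\frac12E(1-\eta_F^2)\le2er^*(F)$. □

## 4. Examples

### 4.1. The Halfspace Problem

**Theorem 3** *Let $X$ be standard Gaussian in $\mathbb R^N$ with $N\ge2$, and let $Y=\mathrm{sign}\langle u,X\rangle$ for a unit vector $u$. If all the weights are equal and $m\ge100k$, then*
$$E_S\,er(h_S)\le\frac12-c\min\Big\{1,\sqrt{\frac{k\ln(m/k)}{N}}\Big\}.$$

Together with theorem 2, this determines the advantage of $k$-NN over guessing up to a constant factor. Taking $u=e_N$ and $s=N-1$ gives $er^*(F_s)=1/2$, so the rate in (3) is optimal.

A better choice of features does not reduce their number either. For $u=(1,\dots,1)/\sqrt N$, every $F$ has
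$$er^*(F)=\tfrac1\pi\arccos\sqrt{|F|/N}\ \ge\ \tfrac12-\tfrac12\sqrt{|F|/N}.$$
With $N=\lceil k\ln(m/k)\rceil$, the $k$-NN rule therefore beats every set of $c\,k\ln(m/k)$ features by a constant.

### 4.2. Clusters and Correlated Features

Log-concavity cannot simply be dropped from theorem 1. Let $u_1,\dots,u_N$ be the rows of a Hadamard matrix and let
$$X=N^{-1/8}\,Yu_J+\Gamma ,$$
where $Y$ and $J$ are uniform, $\Gamma$ is standard Gaussian, and all three are independent. The features are uncorrelated, so $\kappa=1$.

Take $m=N^2$ and equal weights. With probability tending to one, the sample meets the cluster of the test point. Also with probability tending to one, each squared distance from the test point equals $2N+O(\sqrt{N\ln N})$ plus the squared distance between the two cluster centers. The latter is $0$ or at least $2N^{3/4}$, so the error of 1-NN tends to zero. On any $o(N^{1/4})$ features, however, all the centers have norm $o(1)$, so the Bayes error tends to $1/2$.

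A polynomial dependence on $\kappa$ is also needed. Take the Gaussian vector $X=N^{-1/8}\Gamma_0(1,\dots,1)+\Gamma$ and $Y=\mathrm{sign}\,\Gamma_0$, where $\Gamma_0$ is an independent standard Gaussian. Now $\kappa\sim N^{3/4}$, and squared distances are $2N+N^{3/4}(\Gamma_0-\Gamma_0')^2+O(\sqrt{N\ln N})$. The same two conclusions follow.

## 5. Summary and Further Research Directions

Under log-concave distributions, a nearest neighbor rule with fixed weights and small $k$ is accurate only if a small set of principal components already supports that accuracy. When $\kappa$ is small, the heaviest original features will do. For Gaussian data the size of this set is of order $k\log(em/k)$.

Three directions remain open. The first is to find the right exponents in theorem 1, and in particular whether the dependence on $k$ is linear. The second is to treat mixtures, where section 4.2 suggests that light features can serve only to identify the component. The third is to understand weights fitted on the stored sample itself. That is how *Simba* is often run, and our theorems do not cover it.

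## A. Complementary Proofs

### A.1. Tools

We use the following facts about a log-concave random vector $Z$.

- **(T1)** (Prékopa, 1973) Linear images and products of log-concave laws are log-concave. For convex $f$, the function $r\mapsto\Pr[f(Z)\le r]$ is log-concave.
- **(T2)** (Borell, 1974) For a seminorm $f$ and $p\ge1$, $\|f(Z)\|_p\le Cp\,Ef(Z)$. Hence $E\exp\big(f(Z)/(CEf(Z))\big)\le2$.
- **(T3)** (Carbery & Wright, 2001) For a nonzero polynomial $P$ of degree at most two, $\Pr\big[|P(Z)|\le\varepsilon\|P(Z)\|_2\big]\le C\sqrt\varepsilon$.
- **(T4)** (Brascamp & Lieb, 1976) If the density of $Z$ is $e^{-|z|^2/2\tau^2}$ times a log-concave function, then $\mathrm{Var}\,g(Z)\le\tau^2E|\nabla g(Z)|^2$. Applying this to the exponential tilts of $Z$ gives $Ee^{\langle u,Z-EZ\rangle}\le e^{\tau^2|u|^2/2}$.

The proof of theorem 1 also uses the recently proved Kannan–Lovász–Simonovits inequality.

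**Theorem 4** *(Bizeul et al., 2026; see also Balasubramanian & Kasiviswanathan, 2026) For log-concave $Z$ and locally Lipschitz $g$,*
$$\mathrm{Var}\,g(Z)\le C\,\|\mathrm{Cov}\,Z\|_{op}\,E|\nabla g(Z)|^2 .$$

The earlier bound of Klartag (2023) has an extra factor $\ln N$. With it, the same proof gives theorem 1 with $\ln(mN)$ in place of $\ln m$. Theorems 2 and 3 use neither result.

We write $G_x(r)=\mu\{z:d_x(z)\le r\}$. For log-concave $\mu$ this function is continuous and log-concave. Given that the $(k+1)$-th smallest value of $d_x$ on the sample is $r$, the $k$ nearest examples, taken in random order, are independent draws from $\mathcal D$ conditioned on $\{d_x\le r\}$.

### A.2. Proof of Theorem 1

Assume $EX=0$. Let $L\ge\max(\kappa,k,\ln m)$ be an integer that exceeds a sufficiently large universal constant. We prove the theorem with $s\ge L^{123}$ and with $C/L$ in place of $\delta$, which implies the stated form.

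We first show that a margin is always present (lemmas 1 and 2). The margin makes the averaged rule close to a Lipschitz function, and such functions nearly depend on few features (lemma 3).

The first lemma is a weighted version of the bound of Welch (1974).

**Lemma 1** *Let $X,Z$ be independent with the same law, all of whose moments are finite. Let $T$ be a set of features, $\sigma^2=\sum_{i\in T}v_i^2>0$, and let $q\geq 1$ be an integer with $8qv_i^2\le\sigma^2$ for all $i\in T$. Put $U=\sum_{i\in T}v_iX_iZ_i$ and $R=\sum_{i\in T}v_i^2X_i^2$. Then all moments of $U$ are nonnegative, and*
$$EU^{2q}\ge\Big(\frac q{e^4\sigma^2}\Big)^q(ER^q)^2 .$$

**Proof:** In multi-index notation,
$$EU^p=\sum_{|a|=p}\frac{p!}{a!}v^a(EX^a)^2,\qquad ER^q=\sum_{|a|=q}\frac{q!}{a!}v^{2a}EX^{2a}.$$
Every term of the first sum is nonnegative. Take $p=2q$ and keep only the even multi-indices. By Cauchy–Schwarz and $(q!)^2\le(2q)!$,
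$$(ER^q)^2\le EU^{2q}\sum_{|a|=q}\ \prod_i\binom{2a_i}{a_i}v_i^{2a_i}.$$
The last sum is the coefficient of $y^q$ in $\prod_i(1-4yv_i^2)^{-1/2}$. At $y=q/\sigma^2$ we have $4yv_i^2\le1/2$, so this product is at most $e^{4y\sigma^2}=e^{4q}$. The coefficient is therefore at most $(e^4\sigma^2/q)^q$. □

**Lemma 2** *Let $\sigma_j^2=\sum_{i>j}v_i^2$. There are $\gamma>0$ and $0\le j\le L^{13}$ such that*
$$v_1\le e^{7L}\gamma,\qquad\sigma_j\le L^{17}\gamma,\qquad\Pr_{X,S}[\mathrm{gap}_S(X)\le\gamma]\le C/L .$$

**Proof:** We split the weights at a critical index, as in Servedio (2007). Let $q=L^{11}$, and let $j\ge0$ be the first index for which
$$\sigma_j\le e^{-6L}v_1\qquad\text{or}\qquad 8qv_{j+1}^2\le\sigma_j^2 .$$
If $j\ge1$, then $\sigma_0^2<8qv_1^2$ and $\sigma_{i+1}^2\le(1-\frac1{8q})\sigma_i^2$ for $i<j$. Thus
$$e^{-12L}v_1^2<\sigma_{j-1}^2\le8qv_1^2e^{-(j-1)/8q},$$
which gives $j\le L^{13}$.

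Suppose first that $\sigma_j\le e^{-6L}v_1$, and put $\gamma=e^{-6L}v_1$. For independent $X,Z,Z'\sim\mu$ consider the quadratic polynomial $P=d_X(Z)-d_X(Z')$. Let $\Sigma=\mathrm{Cov}\,X$. Taking the variance in $X$ first,
$$EP^2\ge4E\langle VX,Z-Z'\rangle^2=8\sum_{i,i'}v_iv_{i'}\Sigma_{ii'}^2\ge 8v_1^2 .$$
By (T3) and a union bound over pairs of sample points, the gap is at most $\gamma$ with probability at most $Cm^2e^{-3L}\le 1/L$. This proves the lemma in the first case.

From now on $\sigma=\sigma_j>e^{-6L}v_1$ and $8qv_{j+1}^2\le\sigma^2$. Define
$$B(x,z)=\sum_{i>j}v_ix_iz_i,\quad Q(x)=B(x,x),\quad R(x)=\sum_{i>j}v_i^2x_i^2,\quad t=EQ(X).$$
Then
$$d_x(z)=\sum_{i\le j}v_i(x_i-z_i)^2+Q(x)+Q(z)-2B(x,z).\tag{5}$$
Call $x$ *typical* if
$$\max_{i\le j}|x_i|\le e^L,\qquad Q(x)\le t+L^2\sigma,\qquad \sigma^2/L^2\le R(x)\le L\sigma^2 .$$
We have $ER(X)=\sigma^2$, and theorem 4 gives $\mathrm{Var}\,Q(X)\le CL\sigma^2$. By Chebyshev's inequality, Markov's inequality and (T3), $X$ is typical with probability at least $1-C/L$. Put
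$$b=L^3\sigma,\qquad r_x=Q(x)+t-b .$$

*Step 1: every typical $x$ has $G_x(r_x)\le e^{-2L}$.*

The convex function $f(z)=Q(z)-2B(x,z)$ has mean $t$. By theorem 4 its variance is at most $C\kappa(\sigma^2+R(x))\le D^2$, where $D=CL\sigma$. Its distribution function is therefore at most $1/4$ at $t-2D$ and at least $3/4$ at $t+2D$. By (T1) it is at most $3^{-n}$ at $t-(4n+2)D$. Take $n=2L$ and note that $(8L+2)D\le b$. The claim follows because $d_x\ge Q(x)+f$.

*Step 2: the typical points $x$ with $G_x(r_x-\sigma)<e^{-L^{15}}$ have total measure less than $1/L$.*

Suppose not. Cover $[-e^L,e^L]^j$ by at most $e^{6Lj}$ cubes of side $e^{-4L}$. Then there is a set $\Omega$ of such points, with $\mu(\Omega)\ge e^{-7L^{14}}$, whose first $j$ coordinates lie in a single cube.

For $x,z\in\Omega$ the first sum in (5) is at most $jv_1e^{-8L}\le\sigma$. Since $z$ is typical,
$$B(x,z)>b\quad\Longrightarrow\quad d_x(z)\le\sigma+Q(x)+t+L^2\sigma-2b\le r_x-\sigma.\tag{6}$$

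Draw $X,Z$ independently from $\mu(\cdot\mid\Omega)$ and let $U=B(X,Z)$. Since $R\ge\sigma^2/L^2$ on $\Omega$, lemma 1 gives
$$EU^{2q}\ge\Big(\frac{q\sigma^2}{e^4L^4}\Big)^q\ge4b^{2q},\qquad EU^{2q+1}\ge0 .$$
Hence $E[U^{2q}(U+b)]\ge4b^{2q+1}$. The integrand is at most $2b^{2q+1}$ when $U\le b$, and at most $2U^{2q+1}$ when $U>b$. It follows that $E[U^{2q+1};U>b]\ge b^{2q+1}$. With $p=4q+2$, Cauchy–Schwarz gives
$$\Pr[U>b]\ge b^p/EU^p .$$

Under $\mu$ the linear function $B(x,\cdot)$ has mean zero and variance at most $\kappa R(x)$. Applying (T2) to it, and then to the seminorm $\sqrt R$, we get
$$EU^p\le\mu(\Omega)^{-2}(Cp^2\sqrt\kappa\,\sigma)^p\le\mu(\Omega)^{-2}(p^2b)^p .$$
So some $x\in\Omega$ satisfies
$$\mu\{z\in\Omega:B(x,z)>b\}\ge\mu(\Omega)^3p^{-2p}>e^{-L^{15}}.$$
By (6), this contradicts the choice of $\Omega$.

*Step 3: the gap.*

Let $\gamma=\sigma/L^{17}$. The first two inequalities of the lemma then hold. Fix a typical $x$ with $G_x(r_x-\sigma)\ge e^{-L^{15}}$. The function $\ln G_x$ is concave and nonpositive, so its slope on $[r_x-\sigma/2,\infty)$ is at most $2L^{15}/\sigma$.

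By step 1, the $(k+1)$-th smallest value $r$ of $d_x$ on the sample exceeds $r_x$, except with probability $me^{-2L}\le1/L$. Given such an $r$, the gap is at most $\gamma$ with probability at most
$$k\Big(1-\frac{G_x(r-\gamma)}{G_x(r)}\Big)\le\frac{2kL^{15}\gamma}{\sigma}\le\frac2L .$$
The remaining points $x$ have measure at most $C/L$. □

Put $\omega_i=L^2v_i/\gamma$ and $\xi=(\omega_iX_i)_{i\le N}$. Lemma 2 gives
$$\omega_1\le e^{8L},\qquad\sum_{i>j}\omega_i^2\le L^{38},\qquad \omega_i\le L^{-42}\ \text{ for } i\ge L^{123}.\tag{7}$$

The next lemma conditions on a noisy observation. This device comes from stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022).

**Lemma 3** *Let $g$ be a 1-Lipschitz function of $\xi$, let $s\ge L^{123}$, and put $F=F_s$. There is a function $\psi$ of $X_F$ with $E|g-\psi|\le C/L$. If all the weights are equal and $N\ge s$, then $\psi$ can be taken constant.*

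**Proof:** In the case of equal weights, (7) gives $\|\mathrm{Cov}\,\xi\|_{op}\le L^{-83}$, and theorem 4 applies directly.

In general we may assume $s<N$. Let $O=\xi_F+\Gamma/L$, where $\Gamma$ is an independent standard Gaussian vector. The conditional law $\mu_O$ of $X$ given $O$ is log-concave. Let $K(O)$ be its relative entropy with respect to $\mu$. Then $EK(O)$ is the mutual information between $X$ and $O$. The Gaussian channel bound and (7) give
$$EK(O)\le\sum_{i\le s}\tfrac12\ln(1+L^2\omega_i^2)\le9Lj+\tfrac12L^{40}\le L^{40}.$$
This bound does not grow with $s$.

By (T4), $\mathrm{Cov}(\xi_F\mid O)\preceq L^{-2}I$. Next let $u$ be a unit vector supported outside $F$. Under $\mu$, the variable $\langle u,\xi\rangle$ has mean zero and standard deviation at most $\sqrt\kappa\,\omega_{s+1}\le L^{-41}$. The entropy inequality $E_{\mu_O}f\le K(O)+\ln E_\mu e^f$ and (T2) give
$$E_{\mu_O}|\langle u,\xi\rangle|\le CL^{-41}(1+K(O)).$$
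By (T2) for $\mu_O$, the conditional standard deviation obeys the same bound with a larger $C$. Combining the two groups of coordinates,
$$\|\mathrm{Cov}(\xi\mid O)\|_{op}^{1/2}\le 1/L+CL^{-41}(1+K(O)).$$

Apply theorem 4 to the law of $\xi$ given $O$, and average over $O$. This yields $E|g-E[g\mid O]|\le C/L$. Let $\psi$ be the average of $E[g\mid O]$ over $\Gamma$ with $X$ fixed. It depends only on $X_F$, and Jensen's inequality completes the proof. □

**Proof (of theorem 1):** Let $F=F_s$, or $F=\emptyset$ for the last assertion. Let $f_S$ be $\theta_S/\gamma$ clipped to $[-1,1]$. By (1) and lemma 2,
$$E_{X,S}|h_S-f_S|\le C/L .$$

The term $\|x\|_w^2$ is common to all the distances from $x$ and cancels in $\theta_S$. An order statistic moves by at most the largest change in its arguments. Hence
$$|f_S(x+u)-f_S(x)|\le\frac4\gamma\max_{l\le m}|\langle Vu,X_l\rangle| .$$
(If $\theta_S$ is infinite, then $f_S$ is constant.) By (T2), the expectation of the right side is at most $C\sqrt\kappa\,\ln m\,|Vu|/\gamma\le L^2|Vu|/\gamma$.

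Let $\Delta_S=E_X[(\eta-\eta_F)h_S]$ and $g(x)=E_S[\mathbf 1_{\Delta_S>0}\,f_S(x)]$. The last estimate shows that $g$ is a 1-Lipschitz function of $\xi$. Take $\psi$ from lemma 3. Since $E[(\eta-\eta_F)\psi]=0$ and $|\eta-\eta_F|\le2$,
$$E_S(\Delta_S)_+\le2E|h_S-f_S|+2E|g-\psi|\le C/L .$$
The theorem follows from (2). □

### A.3. Proof of Theorem 2

We may assume $s\le N$. For $0<\alpha<1$, let $A_\alpha(x)$ be the average of $\eta$ over the ball around $x$ whose $\mu$-measure is $\alpha$. In case (b) the keys determine which fraction of the boundary of the ball is included.

The first lemma bounds the growth of the measure of a ball. Its use of two opposite shifts is a device from statistical mechanics (Pfister, 1981).

**Lemma 4** *Let $\nu$ satisfy the assumption of case (a), let all $v_i$ be positive, and put $G(r)=\nu\{d_x\le r\}$. If $\ln(4/G(r))\le\ell\le s$, then*
$$(\ln G)'(r)\le\frac{3e^3\beta}{v_s}\sqrt{\frac\ell s}.$$

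**Proof:** Let $F=F_s$, $\alpha=G(r)$, $\rho(z)=|z_F-x_F|$ and $\rho_0^2=s/(e^3\beta)$.

Expanding $\Psi$ around the conditional mode shows that the density of $z_F$ given the other coordinates is at most $(\beta/2\pi)^{s/2}$. A ball of radius $\rho_0$ in $\mathbb R^s$ has volume at most $(2\pi e\rho_0^2/s)^{s/2}$. Hence $\nu\{\rho\le\rho_0\}\le e^{-s}\le\alpha/4$, and the set $\Omega=\{d_x\le r,\ \rho>\rho_0\}$ has measure at least $\alpha/2$.

Let $\varepsilon=\frac12\sqrt{\ell/s}$ and $t=\varepsilon\rho_0$. Define $T_\pm z=z\pm t(z_F-x_F)/\rho(z)$, moving only the coordinates in $F$. These maps are injective on $\Omega$, with Jacobians $(1\pm t/\rho)^{s-1}$. Moreover,
$$\Psi(T_+z)+\Psi(T_-z)\le2\Psi(z)+\beta t^2 .$$
A change of variables and Cauchy–Schwarz give
$$\nu(T_-\Omega)\ge\nu(T_-\Omega)\,\nu(T_+\Omega)\ge(1-\varepsilon^2)^se^{-\beta t^2}\nu(\Omega)^2\ge e^{-2\varepsilon^2s}\,\frac{\alpha^2}4\ge\alpha e^{-3\ell/2}.$$

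The contribution of $F$ to $d_x(z)$ is at least $v_s\rho^2$, and $T_-$ multiplies it by $(1-t/\rho)^2$. So on $\Omega$ the map $T_-$ lowers $d_x$ by at least $v_st\rho\ge v_s\varepsilon\rho_0^2$. Therefore $G(r-v_s\varepsilon\rho_0^2)\ge\alpha e^{-3\ell/2}$. By concavity, $(\ln G)'(r)\le3\ell/(2v_s\varepsilon\rho_0^2)$, which is the stated bound. □

**Lemma 5** *In both cases of theorem 2, with $F=F_s$,*
$$\big\|A_\alpha-E[A_\alpha\mid X_F]\big\|_2\le C\beta\sqrt{\ln(e/\alpha)/s}.$$
*For equal weights this also holds with $F=\emptyset$ and $s=N$.*

**Proof:** *Case (a).* For each $x$, the value $A_\alpha(x)$ is continuous in $\eta\in L^1(\mu)$ and in $v\neq0$. We may therefore assume that $\eta$ is smooth and that all $v_i$ are positive. Let $\ell=\ln(4e/\alpha^2)$. If $\ell>s$ the claim is trivial, so assume $\ell\le s$.

Fix $x$, and let $r$ satisfy $G_x(r)=\alpha$. Let $\lambda=(\ln G_x)'(r)$, and let $\pi$ be the law of $Z\sim\mu$ given $d_x(Z)=r$. For smooth $f$ put $I_f(x,r)=\int_{d_x\le r}f\,d\mu$. The coarea formula gives
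$$\partial_rI_f=\alpha\lambda\,E_\pi f,\qquad\nabla_xI_f=2\alpha\lambda\,E_\pi[f(Z)\,V(Z-x)].$$
Keeping $I_1=\alpha$ as $x$ varies forces $\nabla r=-2E_\pi V(Z-x)$. Consequently
$$\nabla A_\alpha(x)=2\lambda\,V\,\mathrm{Cov}_\pi(\eta(Z),Z).\tag{8}$$

Let $u$ be a unit vector, let $z_0$ be the mean of $\mu$ conditioned on the ball, and put $f_\pm(z)=e^{\pm\langle u,z-z_0\rangle}$. Since $|\eta-E_\pi\eta|\le2$ and $|y|\le\cosh y$,
$$\lambda\,|\mathrm{Cov}_\pi(\eta,\langle u,Z\rangle)|\le\lambda E_\pi(f_++f_-)=\sum_\pm\frac{I_{f_\pm}}\alpha\,\partial_r\ln I_{f_\pm}.\tag{9}$$

By (T4) for $\mu$ conditioned on the ball, $I_{f_\pm}/\alpha\le\sqrt e$. The probability measures $\mu_\pm\propto f_\pm\mu$ satisfy the assumption of case (a). Let $\alpha_\pm$ be the masses that they give to the ball. By Cauchy–Schwarz and (T4),
$$\alpha^2\le\alpha_\pm\,E_\mu f_+\,E_\mu f_-\le e\,\alpha_\pm .$$
Thus lemma 4 applies to $\mu_\pm$ with our $\ell$, and it bounds $\partial_r\ln I_{f_\pm}$. From (8) and (9) we obtain, for every $x$,
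$$|V^{-1}\nabla A_\alpha(x)|\le\frac{C\beta}{v_s}\sqrt{\ell/s}.$$

Since $v_i\le v_s$ outside $F$, the gradient in those coordinates has norm at most $C\beta\sqrt{\ell/s}$. Now apply (T4) to their conditional law given $X_F$. For equal weights and $s=N$ the whole gradient obeys this bound, and we apply (T4) to $\mu$ itself.

*Case (b).* The distance $d_x(z)$ depends only on the coordinatewise product $u=x\circ z$. The ball contains a fraction $b(u)\in[0,1]$ of the atom $z$. Here $b$ does not depend on $x$, has mean $\alpha$, and is a nondecreasing function of $\sum_iv_iu_i$. Thus $A_\alpha(x)=\alpha^{-1}E_u[\eta(x\circ u)b(u)]$, and the Fourier–Walsh coefficients satisfy
$$\hat A_\alpha(J)=\hat\eta(J)\,\hat b(J)/\alpha .$$

Let $\rho_i=\hat b(\{i\})/\alpha$. Monotonicity of $b$ in $u_i$ gives $|\hat b(J)|/\alpha\le\rho_i$ whenever $i\in J$. Exchanging two coordinates shows that $\rho_1\ge\rho_2\ge\dots\ge0$.

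The law with density $b/\alpha$ has coordinate means $\rho_i$, and its relative entropy with respect to $\mu$ is at most $\ln(1/\alpha)$. Superadditivity of relative entropy and Pinsker's inequality give $\sum_i\rho_i^2\le2\ln(1/\alpha)$. This is the proof of Chang's inequality by Impagliazzo et al. (2014).

Hence $\rho_s^2\le2\ln(1/\alpha)/s$, and $|\hat A_\alpha(J)|\le\rho_s|\hat\eta(J)|$ for every $J\not\subseteq F$. Parseval's identity gives the claim. For equal weights all the $\rho_i$ coincide, so the bound with $s=N$ holds for every nonempty $J$. □

**Proof (of theorem 2):** Let $M_k(a)$ be the expected majority of $k$ independent signs with mean $a$. Then
$$M_k'(a)=k\binom{k-1}{(k-1)/2}\Big(\frac{1-a^2}4\Big)^{(k-1)/2}\le\sqrt k.\tag{10}$$
The mass $\alpha$ of the ball that reaches the $(k+1)$-th neighbor has the $\mathrm{Beta}(k+1,m-k)$ law for every $x$. Conditioning on it, as in Chaudhuri and Dasgupta (2014), gives
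$$\bar h(x):=E_Sh_S(x)=E_\alpha M_k(A_\alpha(x)).\tag{11}$$

We have $E\ln(1/\alpha)=\sum_{i=k+1}^m1/i\le\ln(m/k)$. By (10), lemma 5 and Jensen's inequality, the function $\psi=E_\alpha M_k(E[A_\alpha\mid X_F])$ of $X_F$ satisfies
$$\|\bar h-\psi\|_2\le C\beta\sqrt{k\ln(em/k)/s}.$$
Also $\|\eta-\eta_F\|_2^2\le1-(E|\eta_F|)^2\le4\,er^*(F)$. Averaging (2) over $S$ gives
$$er^*(F)-E_S\,er(h_S)\le\tfrac12E[(\eta-\eta_F)(\bar h-\psi)],$$
and (3) follows by Cauchy–Schwarz. □

### A.4. Proof of Theorem 3

By rotation and scaling, take $u=e_1$ and all $w_i=1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $x=(x_1,x')$ and $H(y)=\Pr[|Z'-x'|^2\le y]$, where $Z'$ is standard Gaussian in $\mathbb R^{N-1}$. If $G_x(r)=\alpha$, then
$$A_\alpha(x)=\frac1\alpha\int_0^\infty\phi(t)\Big[H\big(r-(t-x_1)^2\big)-H\big(r-(t+x_1)^2\big)\Big]dt.\tag{12}$$
So $\eta\,M_k(A_\alpha)\ge0$ everywhere. By (11), it suffices to bound this product from below on an event of constant probability.

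We use the event
$$1\le x_1\le2,\qquad|x'|^2\le2N,\qquad\alpha\le4k/m .$$
It has constant probability by independence and Markov's inequality. On it $\alpha\le0.04$, so Markov's inequality also gives $r\le2E\,d_x(Z)\le CN$.

Let $p=H(r-1)$. Since $\Pr[|Z_1-x_1|\le1]\ge1/7$, we have $p\le7\alpha\le28k/m\le0.28$. Therefore $\Phi^{-1}(p)\le-c\sqrt{\ln(m/k)}$.

The part of the ball with $z_1<0$ has mass $\alpha(1-A_\alpha(x))/2$, and this mass is at most $p/2$. So either $A_\alpha(x)\ge1/2$ or $p\ge\alpha/2$. In the second case, restricting (12) to $t\in[1,2]$ gives
$$A_\alpha(x)\ge c\,\big(1-H(r-4)/p\big).$$

If $r\le4$, then $H(r-4)=0$. Otherwise the radii $\sqrt{r-1}$ and $\sqrt{r-4}$ differ by at least $r^{-1/2}$, and the Gaussian isoperimetric inequality gives
$$H(r-4)\le\Phi\big(\Phi^{-1}(p)-r^{-1/2}\big)\le p\,\exp\big(-|\Phi^{-1}(p)|/\sqrt r\big).$$

In every case $A_\alpha(x)\ge c\min\{1,\sqrt{\ln(m/k)/N}\}$. The formula in (10) gives $M_k(a)\ge c\min\{1,a\sqrt k\}$ for $0\le a\le1$. The theorem now follows from $E_S\,er(h_S)=\frac12(1-E\eta\bar h)$. □
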